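# Box-total dual integrality and edge-connectivity in series–parallel graphs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected graph and $k\ge 2$ an integer. Barbato, Grappe, Lacroix and Lancini proved that the $k$-edge-connected spanning subgraph polyhedron of $G$ is box-totally dual integral exactly when $G$ is series–parallel, and that the partition and nonnegativity constraints then form an integer box-totally dual integral description of it. We prove both statements by a short argument that treats even and odd $k$ together. Its core is one induction, which shows that in a series–parallel graph every nonnegative combination of tight multicuts can be rounded to an integer one. No earlier result on this polyhedron is needed.

**Keywords** Box-total dual integrality · Edge-connectivity · Multicut · Rounding · Series–parallel graph

**Mathematics Subject Classification** 90C27 · 90C05 · 90C57

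## 1 Introduction

Many min–max theorems assert that a linear program has an integer optimal dual solution. Following Edmonds and Giles [11], a rational system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{c^\top x: Ax\ge b\}$ has such a solution whenever $c$ is integer and the minimum is finite. The system is *box-TDI* if it is TDI after any rational lower and upper bounds are imposed on any of the variables. A polyhedron is *box-TDI* if at least one of its descriptions is. For background, see [14, Chapter 22] and the survey [12].

The polyhedra studied here come from network design. Given a graph $G=(V,E)$, call a vector $z\in\mathbb Z_+^E$ *$k$-edge-connected* if taking $z_e$ copies of each edge $e$ yields a $k$-edge-connected graph on $V$. The convex hull of these vectors is the *$k$-edge-connected spanning subgraph polyhedron* $P_k(G)$.

Cornuéjols, Fonlupt and Naddef [6] described $P_2(G)$ for series–parallel graphs. Chopra [4] treated odd $k$ in outerplanar graphs, and Didi Biha and Mahjoub [7] obtained a description for all $k\geq 2$ in series–parallel graphs. On the dual side, Chen, Ding and Zang [2] showed that the cut system for $k=2$, scaled by $\frac12$, is box-TDI precisely for series–parallel graphs.

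Barbato, Grappe, Lacroix and Lancini [1] then proved that, for connected $G$ and $k\ge2$, the polyhedron $P_k(G)$ is box-TDI if and only if $G$ is series–parallel. They also gave an integer box-TDI description in that case. Their proof has three parts: an analysis of equimodular face-defining matrices based on [3], a Hilbert basis argument for even $k$, and a long study of a minimal counterexample for odd $k$. It also relies on the results of [2, 4, 5, 7].

**Contributions.** We prove the characterization of [1], together with the integer box-TDI description, from three classical facts: linear programming duality, the integrality theorem of Edmonds and Giles, and the existence of a vertex of degree at most 2 in a simple series–parallel graph.

For sufficiency, we fix a feasible point $x$ and round a combination of the multicuts tight for $x$. Two edges $f,g$ in series are replaced by a single edge of value
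$$\min\{x_f,\ x_g,\ x_f+x_g-\lceil k/2\rceil\}.$$
This choice preserves feasibility and keeps track of all tight multicuts, so the induction step comes down to rounding four numbers. The description of [7] is obtained as a consequence. For necessity, one half-integer point works for every $k\ge 2$.

Several ingredients have precedents. The rounding criterion of Lemma 2.3 is a version for systems of one direction of Cook's characterization of box-TDI polyhedra [5]. Lemma 2.4 is essentially the validity result of [4, 7]. Multicuts are lifted across a subdivided edge in the proof of [1, Theorem 4.3], and the ones we discard are those excluded by [1, Lemma 2.11]. Reductions along 2-vertex cutsets were used in [8] to separate partition inequalities. The three cuts in our necessity proof are those used in [1] for even $k$. Finally, rounding by counting integers in consecutive intervals is the device behind systematic sampling [13].

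**Outline.** Section 2 fixes notation and gives two short lemmas. Section 3 proves the main theorem. Section 4, which is not needed for that proof, concerns a further assertion of [1]: that for odd $k$ the system is TDI only for series–parallel graphs. We prove this when the system is also required to describe $P_k(G)$, and show that it fails for $K_4$ without that requirement.

## 2 Definitions and preliminary results

### 2.1 Graphs and multicuts

Graphs are loopless and may have parallel edges. As in [1], the graph $G=(V,E)$ is assumed connected, since $P_k(G)$ is empty otherwise. We also assume $|V|\ge2$. For $F\subseteq E$, we write $\chi^F$ for its incidence vector and $x(F)=\sum_{e\in F}x_e$.

Let $V_1,\dots,V_d$, with $d\ge2$, be a partition of $V$ into sets inducing connected subgraphs. The set $M$ of edges joining different $V_i$'s is a *multicut*. Its *classes* $V_i$ are the components of $G\setminus M$, and its *order* is $d_M=d$. A *bond* is a multicut of order 2. For $\emptyset\ne U\subsetneq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$. Every cut is a multicut.

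A graph is *series–parallel* if it has no $K_4$-minor. By [10], this agrees with the constructive definition.

**Theorem 2.1** ([9, 10]) *Every simple series–parallel graph has a vertex of degree at most 2.*

### 2.2 Box-total dual integrality

**Theorem 2.2** ([11], see [14, Section 22.1]) *If $Ax\ge b$ is TDI and $b$ is integer, then $\{x:Ax\ge b\}$ is the convex hull of its integer points.*

Adding bounds on the variables to a box-TDI system gives a box-TDI system, because the weaker of two lower (or upper) bounds on a variable can be given multiplier zero.

A *rounding* of a real vector $w$ is an integer vector $\bar w$ with $|\bar w_e-w_e|<1$ for every coordinate $e$. We use the same word for numbers.

**Lemma 2.3** *Let $Ax\ge b$ be a rational system. Suppose that, for every solution $x$, each nonnegative combination of the rows tight for $x$ has a rounding that is a nonnegative integer combination of these rows. Then the system is box-TDI.*

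**Proof** Let $c$ be integer, and let $x$ minimize $c^\top x$ subject to $Ax\ge b$ and $\ell\le x\le u$. By complementary slackness, the optimal dual solutions are the triples $(y,\lambda,\mu)\ge0$ that satisfy $c=A^\top y+\lambda-\mu$ and are supported on constraints tight for $x$. Take one, and let $w=A^\top y$. By hypothesis, $w$ has a rounding $\bar w=A^\top\bar y$ with $\bar y\ge0$ integer and supported on tight rows.

If $c_e>\bar w_e$, then $c_e\ge\bar w_e+1>w_e$, so $\lambda_e>0$ and $x_e=\ell_e$. Likewise, $c_e<\bar w_e$ forces $x_e=u_e$. Hence $(\bar y,(c-\bar w)^+,(\bar w-c)^+)$ is an integer optimal dual solution. ∎

### 2.3 The partition constraints

Fix an integer $k\ge2$, and set
$$a=\lceil k/2\rceil,\qquad b_M=k+a(d_M-2).$$
Note that $k/2\le a<k$. We consider the system
$$x(M)\ge b_M\quad\text{for all multicuts $M$ of $G$},\tag{1a}$$
$$x\ge0.\tag{1b}$$
We have $b_M=hd_M$ when $k=2h$, and $b_M=(h+1)d_M-1$ when $k=2h+1$. Thus System (1) is System (3) of [1] for even $k$, and System (2) of [1] for odd $k$.

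The *slack* of $M$ is $\sigma_x(M)=x(M)-b_M$, and $M$ is *tight* for $x$ if its slack is zero. Since cuts are multicuts and $b_M\ge k$, every integer solution of (1) is $k$-edge-connected. The next lemma gives a converse.

**Lemma 2.4** *If $z$ is $k$-edge-connected and its support $H=(V,\{e:z_e>0\})$ is series–parallel, then $z$ satisfies System (1).*

**Proof** A multicut $M$ of $G$ meets $H$ in a multicut of $H$ of order at least $d_M$, so we may assume $G=H$. We prove $z(M)\ge b_M$ by induction on $d_M$, the case $d_M=2$ being the hypothesis.

Let $d_M\ge3$. Shrinking the classes of $M$ gives a minor of $G$, so by Theorem 2.1 some class $V_1$ is adjacent to at most two others. Since $z$ is integer and $z(\delta(V_1))\ge k$, the edges between $V_1$ and one of these classes have total value at least $a$. Merging the two classes gives a multicut $N$ of order $d_M-1$, and $z(M)\ge z(N)+a\ge b_N+a=b_M$. ∎

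## 3 Box-TDIness of $P_k(G)$

We begin with necessity. In a $K_4$-minor, fixing all variables but three leaves the fractional vertex cover problem on a triangle, whose optimum is $\frac32$.

**Lemma 3.1** *If $G$ has a $K_4$-minor, then neither $P_k(G)$ nor the polyhedron defined by System (1) is box-TDI.*

**Proof** As $G$ is connected, $V$ can be partitioned into four pairwise adjacent sets $V_1,\dots,V_4$ inducing connected subgraphs. Choose an edge $e_{ij}$ between $V_i$ and $V_j$ for all $i<j$, and let $T$ be the union of spanning trees of the four subgraphs. Define $z^1$, $z^2$ and their midpoint $z$ to be $k$ on $T$, as follows on the edges $e_{ij}$, and $0$ elsewhere.

| | $e_{12}$ | $e_{13}$ | $e_{23}$ | $e_{14}$ | $e_{24}$ | $e_{34}$ |
|---|---|---|---|---|---|---|
| $z^1$ | $1$ | $0$ | $0$ | $k-1$ | $k-1$ | $k$ |
| $z^2$ | $0$ | $1$ | $1$ | $k-1$ | $k-1$ | $k-2$ |
| $z$ | $\frac12$ | $\frac12$ | $\frac12$ | $k-1$ | $k-1$ | $k-1$ |

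A cut that splits some $V_i$ contains an edge of $T$. On the other cuts, $z^1$ and $z^2$ take the value $k$ for $\delta(V_1),\delta(V_2),\delta(V_3)$, at least $3k-4$ for $\delta(V_4)$, and at least $2k-2$ for the remaining three. As $k\geq 2$, both vectors are $k$-edge-connected.

Their supports are connected and have at most $|V|+1$ edges. Hence their cycle spaces have dimension at most 2, which excludes a $K_4$-minor. By Lemma 2.4, both vectors satisfy (1).

Let $P$ be either of the two polyhedra. It contains $z^1$ and $z^2$, and its points satisfy $x(\delta(V_i))\ge k$. Let $C=\{e_{12},e_{13},e_{23}\}$, and minimize $x(C)$ over $P$ under the integer bounds $x_e=z_e$ for $e\notin C$. The cuts $\delta(V_1),\delta(V_2),\delta(V_3)$ force any two of the three free variables to sum to at least 1. Thus $z$ is optimal, with value $\frac32$.

Suppose that a box-TDI system $Ax\ge b$ describes $P$. An integer optimal dual solution gives $\chi^C=w+w'$, where $w$ is a combination of rows tight for $z$, and $w'$ is an integer vector vanishing on $C$. In particular, $w$ is integer. A row tight for the midpoint $z$ is also tight for $z^1$, so
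$$\tfrac32=z(C)=w^\top z+w'^\top z=w^\top z^1+w'^\top z\in\mathbb Z,$$
a contradiction. ∎

Sufficiency rests on the following lemma, which verifies the hypothesis of Lemma 2.3. Only the case of two edges in series requires work. There, we round in a smaller graph, and then decide which of the two edges each multicut should use. No sign condition is imposed on $x$.

**Lemma 3.2** *Let $G$ be series–parallel, let $x\in\mathbb R^E$ satisfy (1a), and let $w=\sum_M y_M\chi^M$, where $y\ge0$ and the sum runs over the multicuts tight for $x$. Then there is a family $\mathcal F$ of multicuts tight for $x$, with repetitions allowed, such that $\sum_{M\in\mathcal F}\chi^M$ is a rounding of $w$.*

**Proof** We use induction on $|E|$. If $|E|=1$, round down the only possible coefficient. Otherwise, by Theorem 2.1, one of the following three cases applies.

*(Parallel edges)* Let $f$ and $g$ be parallel. Delete $g$, and give $f$ the value $x_f+x_g$. Every multicut contains both edges or neither, so the multicuts of $G$ correspond to those of $G\setminus g$, with the same slacks. As $w_f=w_g$, induction gives the result.

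*(Pendant edge)* Let $f$ be the only edge at a vertex $v$. The multicuts of $G$ are $\{f\}$, the multicuts $N$ of $G\setminus v$ with their orders unchanged, and the sets $N\cup f$, of order $d_N+1$. The last ones are never tight, because
$$\sigma_x(N\cup f)=\sigma_x(N)+x_f-a\ge k-a>0.$$
Apply induction to $G\setminus v$, and round down the coefficient of $\{f\}$.

*(Series edges)* Let $v$ be a vertex with $\delta(v)=\{f,g\}$ and two distinct neighbors. Let $G'$ arise from $G\setminus v$ by joining these neighbors with a new edge $e$. It is a minor of $G$, and so it is series–parallel.

Call the sets $\{f\}$, $\{g\}$, $\{f,g\}$ *types*, and give them the *prices* $x_f$, $x_g$, $x_f+x_g-a$, respectively. Let $x'$ agree with $x$ on the edges of $G\setminus v$, and set
$$x'_e=\min\{x_f,\ x_g,\ x_f+x_g-a\}.$$
A type is *cheap* if its price equals $x'_e$.

Each multicut $N$ of $G'$ gives multicuts of $G$, which we call its *lifts*.

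- If $e\notin N$, put $v$ in the class of its two neighbors. The only lift is $N$ itself, and $\sigma_x(N)=\sigma_{x'}(N)$.
- If $e\in N$, put $v$ in the class of either neighbor, or in a class of its own. This gives a lift $N_S=(N\setminus e)\cup S$ of order $d_N+|S|-1$ for each type $S$, and
$$\sigma_x(N_S)=\sigma_{x'}(N)+\bigl(\operatorname{price}(S)-x'_e\bigr).\tag{2}$$

**Claim 3.1** *The point $x'$ satisfies (1a) in $G'$. A lift of $N$ is tight for $x$ if and only if $N$ is tight for $x'$ and, in case $e\in N$, the type of the lift is cheap. If a multicut tight for $x$ is not a lift, then it is $\delta(v)$, and $x_f+x_g=k$.*

*Proof* Taking $S$ cheap in (2) gives the first assertion. Both terms on the right of (2) are therefore nonnegative, which gives the second.

Now let $M$ be a multicut of $G$. If the class of $v$ contains another vertex, then removing $v$ from it leaves a partition whose classes are connected in $G'$, and $M$ is a lift. If $v$ is alone in its class and its neighbors are in different classes, then $M$ is a lift of type $\{f,g\}$.

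In the remaining case, $v$ is alone in its class and its neighbors share a class. Then $G\setminus v$ is connected, so $\delta(v)$ is a bond and $x_f+x_g\ge k$. If $M\ne\delta(v)$, then $M\setminus\delta(v)$ is a multicut of order $d_M-1$, and
$$\sigma_x(M)=\sigma_x(M\setminus\delta(v))+x_f+x_g-a\ge k-a>0.$$
This proves the third assertion. ∎

Let $p$, $q$, $r$ be the sums of the coefficients $y_M$ over the tight lifts of type $\{f\}$, $\{g\}$, $\{f,g\}$, respectively. Let $s=y_{\delta(v)}$ if $\delta(v)$ is tight and is not a lift, and $s=0$ otherwise.

In the expression for $w$, replace every lift by the multicut it comes from, and drop the remaining term, if any. By Claim 3.1, the result $w'$ is a nonnegative combination of multicuts tight for $x'$. It agrees with $w$ on the edges of $G\setminus v$, and
$$w'_e=p+q+r,\qquad w_f=p+r+s,\qquad w_g=q+r+s.\tag{3}$$
Moreover:

$(*)$ each of $p,q,r$ is zero unless its type is cheap, and $s$ is zero unless $\delta(v)$ is tight and $x_f+x_g=k$.

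By induction, some family $\mathcal F'$ of multicuts tight for $x'$ sums to a rounding of $w'$. The number $m$ of its members containing $e$ is then a rounding of $w'_e$.

**Claim 3.2** *There are nonnegative integers $\bar p,\bar q,\bar r,\bar s$ satisfying $(*)$ such that $\bar p+\bar q+\bar r=m$, and such that $\bar p+\bar r+\bar s$ and $\bar q+\bar r+\bar s$ are roundings of $w_f$ and $w_g$, respectively.*

*Proof* Suppose that $t=\min\{p,q,s\}$ is positive. By $(*)$, we have $x_f=x_g=x'_e=k/2$. The price of $\{f,g\}$ is $k-a\le k/2$, so this type is cheap too. Replacing $(p,q,r,s)$ by $(p-t,\,q-t,\,r+2t,\,s-t)$ thus preserves (3) and $(*)$. Hence we may assume that one of $p,q,s$ is zero.

Represent $p,q,r,s$ by disjoint half-open intervals of these lengths on the real line. One of the intervals for $p,q,s$ is empty. Place the other two immediately to the left and to the right of the interval for $r$. Then, for each sum in (3), the union of the three corresponding intervals is itself a half-open interval.

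A half-open interval of length $\lambda$ contains $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ integers, and both values occur among its translates. Translate the whole arrangement so that the interval for $p+q+r$ contains exactly $m$ integers. The numbers $\bar p,\bar q,\bar r,\bar s$ of integers in the four intervals are as required. ∎

Among the $m$ members of $\mathcal F'$ containing $e$, lift $\bar p$ with type $\{f\}$, $\bar q$ with type $\{g\}$, and $\bar r$ with type $\{f,g\}$. Keep the other members, and add $\bar s$ copies of $\delta(v)$. All these multicuts are tight for $x$, by Claim 3.1 and $(*)$. Their sum rounds $w$ on $f$ and $g$ by Claim 3.2, and on the other edges by the choice of $\mathcal F'$. ∎

The main theorem now follows.

**Theorem 3.3** *For a connected graph $G$ with at least two vertices and an integer $k\ge2$, the following are equivalent:*

*(i) $G$ is series–parallel;*

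*(ii) System (1) is box-TDI;*

*(iii) $P_k(G)$ is a box-TDI polyhedron.*

*When they hold, System (1) describes $P_k(G)$.*

**Proof** By Lemma 3.1, each of (ii) and (iii) implies (i). Assume (i). By Lemmas 2.3 and 3.2, the system (1a) is box-TDI, and so is the system obtained by adding the bounds (1b). This proves (ii).

By Theorem 2.2, the solution set of (1) is the convex hull of its integer points. By Lemma 2.4 and the remark preceding it, these are exactly the $k$-edge-connected vectors. Thus (1) describes $P_k(G)$, and (iii) follows. ∎

Theorem 3.3 contains Theorems 3.2 and 4.3, Corollaries 4.4 and 5.2, and the sufficiency part of Theorem 5.1 of [1]. For series–parallel $G$, adding $x\le 1$ to (1) and applying Theorem 2.2 again gives an integer box-TDI description of the convex hull of the $k$-edge-connected $0/1$ vectors.

## 4 Total dual integrality for odd $k$

Theorem 5.1 of [1] also states that, for odd $k$, System (1) is not TDI when $G$ has a $K_4$-minor. This section shows in what sense that holds. Nothing here affects the box-TDI statements of [1].

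**Proposition 4.1** *For odd $k\ge3$ and connected $G$, System (1) is a TDI description of $P_k(G)$ if and only if $G$ is series–parallel.*

**Proof** Sufficiency is part of Theorem 3.3. Suppose that $G$ has a $K_4$-minor, write $k=2h+1$, and use the notation of Lemma 3.1. Put $k$ on $T$, $h$ on $e_{12},e_{34},e_{13},e_{24}$, $1$ on $e_{14},e_{23}$, and $0$ elsewhere. The cuts splitting no $V_i$ have value $2h+1$, $2h+2$ or $4h$, so this vector lies in $P_k(G)$. The multicut with classes $V_1,\dots,V_4$ has value $4h+2<4h+3$, so the vector violates (1a). ∎

The requirement that the system describe $P_k(G)$ cannot be dropped.

**Proposition 4.2** *For odd $k\ge3$ and $G=K_4$, System (1) is TDI.*

**Proof** Here $k=2a-1$. The multicuts are $E$, the six sets $E\setminus f$, and seven bonds, with right-hand sides $4a-1$, $3a-1$ and $2a-1$, respectively. Let $c\ge0$ be integer. The dual problem maximizes $\sum_M b_My_M$ subject to $y\ge0$ and $\sum_M y_M\chi^M\le c$. Take an optimal primal solution $x$, and an optimal dual solution $y$ with $y_E$ maximum.

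At most one set $E\setminus f$ has positive weight. Indeed, any two edges $f,g$ are avoided by some bond $B$. Moving equal weight from $E\setminus f$ and $E\setminus g$ to $E$ and $B$ would preserve feasibility and the objective value, and increase $y_E$.

The union of two distinct bonds has order at least 3. Hence distinct tight bonds $B,B'$ satisfy
$$x(B\cap B')\le 2k-(3a-1)=a-1.\tag{4}$$
If $y_{E\setminus f}>0$, then $x_f=x(E)-x(E\setminus f)\ge a$, so $f$ lies in at most one tight bond.

Number the vertices $1,\dots,4$. Two bonds of size four cover $E$, the four bonds $\delta(i)$ sum to $2\chi^E$, and $\delta(1),\delta(2),\delta(\{1,2\})$ sum to $2\chi^{E\setminus 34}$. Since $2k<b_E$ and $3k<2b_{E\setminus34}$, none of these collections consists of tight bonds only. So at most three bonds are tight. If three are, then up to symmetry they are $\delta(1),\delta(2),\delta(3)$ or $\delta(1),\delta(3),\delta(\{1,2\})$.

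*Case 1: at most two bonds are tight.* The support of $y$ can be listed as a subsequence of $B,\ E,\ E\setminus f,\ B'$, where $B,B'$ are bonds and $f\notin B'$ if $E\setminus f$ occurs. In this list, the sets containing any given edge are consecutive. The dual problem restricted to these variables therefore has a totally unimodular matrix [14, Section 19.3], and so has an integer optimal solution.

*Case 2: three bonds $B_1,B_2,B_3$ are tight.* In both configurations they cover $E$, and each $B_i$ has exactly one edge $f_i$ outside the other two. By (4), $x_{f_i}\ge k-2(a-1)=1$, so the dual constraint of $f_i$ holds with equality. Number the bonds so that $y_{E\setminus f}=0$ for all $f\ne f_1$. Then $y$ is determined by two parameters $\alpha,\beta$:
$$y_E=\alpha,\quad y_{E\setminus f_1}=\beta-\alpha,\quad y_{B_1}=c_{f_1}-\alpha,\quad y_{B_i}=c_{f_i}-\beta\ \ (i=2,3).$$
After substitution, the dual constraints consist of $\alpha\le\beta$ and integer bounds on $\alpha$, $\beta$ and $\alpha+\beta$. The objective is a constant minus $(a-1)(\alpha+\beta)$.

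Replace $\alpha$ by $\lfloor\alpha\rfloor$ and $\beta$ by $\lfloor\alpha+\beta\rfloor-\lfloor\alpha\rfloor$. This rounds each of $\alpha$, $\beta$ and $\alpha+\beta$, keeps $\alpha\le\beta$, and does not increase $\alpha+\beta$. It thus gives an integer optimal solution. ∎
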